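\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\textbf{The Complex S-Inequality and Sharp Moment Inequalities\\ for Suprema of Circularly Symmetric Gaussian Processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
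\end{center}

\begin{abstract}
Let \(M\) be the supremum of the modulus of a nonzero, bounded, circularly symmetric complex Gaussian process with a countable index set. This paper shows that \(\PP(M>\lambda r)\leq \PP(M>r)^{\lambda^2}\) for all \(r>0\) and \(\lambda\geq 1.\) Consequently, \((\E[M^m]/\Gamma(1+m/2))^{1/m}\) is nonincreasing over nonzero \(m>-2,\) and a single variable gives equality in both statements. In geometric terms, among convex circled subsets of \(\CC^n\) of a given Gaussian measure, cylinders gain the least measure when dilated. This proves the complex S-conjecture of Pe{\l}czy\'nski and Tkocz, which was known for sets of sufficiently small measure and for complete Reinhardt sets. The proof shrinks the set by a curvature flow and also identifies the cases of equality in \(\CC^n.\)
\end{abstract}

\section{Introduction}

Many tools for suprema of Gaussian processes deliver a bound on the mean. The standard example is the Sudakov-Fernique inequality (theorem \(7.2.11\) in Vershynin~\cite{vershynin}): centered Gaussian vectors \(X,Y\in\R^k\) with \(\E[(X_j-X_l)^2]\leq\E[(Y_j-Y_l)^2]\) for all \(j,l\) satisfy
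\begin{equation}\label{sf}\tag{Sud-Fer}
\E[\max_j X_j]\leq \E[\max_j Y_j].
\end{equation}
Diaconu~\cite{diaconu} studied the corresponding question for higher moments (see also Vitale~\cite{vitale}), and proved that the covariance condition
\begin{equation}\label{cond}
2|\Sigma^X_{jl}-\Sigma^Y_{jl}|\leq \Sigma^Y_{jj}-\Sigma^X_{jj}+\Sigma^Y_{ll}-\Sigma^X_{ll}\hspace{1cm}(1\leq j,l\leq k)
\end{equation}
implies
\begin{equation}\label{dia}\tag{Dia}
\E[\max_j|X_j|^m]\leq\E[\max_j|Y_j|^m]\hspace{1cm}(m\geq1).
\end{equation}

This trades a high moment of one maximum for the same moment of another. To obtain all higher moments from a bound such as (\ref{sf}) alone, one needs to know how large a high moment can be when a low one is given. For real vectors, the answer comes from the S-inequality, conjectured by Shepp and proved by Lata{\l}a and Oleszkiewicz~\cite{lo}.
\vspace{0.3cm}
\par
If a symmetric convex set \(K\subset\R^n\) and a symmetric strip \(P\) have the same standard Gaussian measure \(\mu,\) then
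\begin{equation}\label{sineq}\tag{S}
\mu(\lambda K)\geq\mu(\lambda P)\hspace{1cm}(\lambda\geq1).
\end{equation}
By an argument of Szarek included in \cite{lo}, it follows that for \(m>q>0,\) the ratio of the \(L^m\) and \(L^q\) norms of \(\max_j|X_j|\) is largest for a single real normal variable.

For complex processes, such as Gaussian analytic functions or the bilinear forms of Ginibre matrices, the natural candidate for the extremal case is a single complex normal variable. Let \(\nu\) be the probability measure on \(\CC^n\) with density
\[f(z)=\pi^{-n}e^{-|z|^2}.\]
A \emph{circularly symmetric} Gaussian vector is one of the form \(AZ,\) where \(Z\) has law \(\nu\) and \(A\) is a complex matrix. A set \(K\subset\CC^n\) is \emph{circled} if \(e^{i\theta}K=K\) for all \(\theta\in\R,\) and a \emph{cylinder} is a unitary image of \(\{z:|z_1|\leq r\}\) with \(r>0.\) Write
\[\cK=\{K\subset\CC^n:\ K\text{ is closed, convex and circled},\ 0<\nu(K)<1\}.\]

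Following a question of Pe{\l}czy\'nski, Tkocz~\cite{tkocz} conjectured that (\ref{sineq}) holds on \(\cK\) with cylinders in place of strips. He proved this as long as the measures involved do not exceed an absolute constant \(c>0.64,\) a range that leaves out the upper tail and hence the moments. Nayar and Tkocz~\cite{nt} proved it for complete Reinhardt sets, which correspond to unconditional norms of vectors with independent coordinates. The main result of this paper is the full conjecture.

\begin{theorem}\label{main}
Let \(K\in\cK,\) and let \(P\) be a cylinder with \(\nu(P)=\nu(K).\) Then
\[\nu(\lambda K)\geq\nu(\lambda P)\quad(\lambda>1),\hspace{1.2cm}\nu(\lambda K)\leq\nu(\lambda P)\quad(0<\lambda<1).\]
All these inequalities are strict unless \(K\) is a cylinder.
\end{theorem}

Theorem~\ref{main} is a special case of a stronger fact: conditioning \(\nu\) on the complement of \(K\) produces a density that is at least as spread out as \(f,\) in the sense of majorization.

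\begin{theorem}\label{major}
Let \(K\in\cK,\) and let \(\Phi:[0,\infty)\to\R\) be convex and continuously differentiable with \(\Phi(0)=0.\) Then
\begin{equation}\label{maj}
\int_{K^c}\Phi\Big(\frac{f(z)}{\nu(K^c)}\Big)dz\leq\int_{\CC^n}\Phi(f(z))\,dz.
\end{equation}
Equality holds for cylinders, and only for cylinders if \(\Phi\) is strictly convex.
\end{theorem}

Conclusions of this form are known for the probability densities \(|F|^2f\) with \(F\) entire, from the work of Lieb and Solovej~\cite{ls} and of Nicola and Tilli~\cite{nicola} on Wehrl and Faber-Krahn inequalities. Those results are not used here.

The proofs in \cite{lo} and \cite{tkocz} reduce the dimension by Ehrhard symmetrization. The proof in \cite{nt} is an induction on the dimension based on entropy, and it needs the coordinate sections of \(K\) to keep their symmetry. The approach below is to deform \(K\) continuously. The complement of a convex set is the union of its outer normal rays. Each boundary point is moved inward at the speed for which every ray gains Gaussian mass at the same relative rate. This speed is a function of the support function and the principal curvatures, so the motion is a parabolic flow, and it turns out to stay smooth until the measure of the set reaches \(0.\) Circular symmetry forces the rays to spread at least as fast as those of a disc in the plane. As a result, the left-hand side of (\ref{maj}) is nondecreasing along the flow, and its limit is the right-hand side. The existence proof follows the usual scheme for flows of support functions (Tso~\cite{tso}, Urbas~\cite{urbas}), and the bound on the speed uses Tso's test function.

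Section~\ref{sect} begins with the consequences for suprema. Subsection~\ref{sectproof} proves both theorems, using four lemmas gathered in subsection~\ref{sectaux}.

\section{Monotonicity via a Curvature Flow}\label{sect}

For a positive random variable \(M\) and nonzero \(m>-2,\) put \(\|M\|_m=(\E[M^m])^{1/m}.\) Since \(|Z_1|^2\) is a standard exponential variable,
\[\gamma_m:=\big\||Z_1|\big\|_m=\Gamma(1+m/2)^{1/m},\]
and \(\nu((\lambda P)^c)=\nu(P^c)^{\lambda^2}\) for every cylinder \(P.\) The first inequality in Theorem~\ref{main} therefore reads
\begin{equation}\label{power}
\nu((\lambda K)^c)\leq\nu(K^c)^{\lambda^2}\hspace{1cm}(\lambda>1).
\end{equation}

\begin{corollary}
Let \(X=AZ\in\CC^k\) be a circularly symmetric Gaussian vector with \(A\neq0,\) and let \(M=\max_{1\leq j\leq k}|X_j|.\) Then
\begin{equation}\label{tail}
\PP(M>\lambda r)\leq\PP(M>r)^{\lambda^2}\hspace{1cm}(r>0,\ \lambda>1),
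\end{equation}
\begin{equation}\label{moments}
\|M\|_m\leq\frac{\gamma_m}{\gamma_q}\cdot\|M\|_q\hspace{1cm}(m>q>-2,\ mq\neq0).
\end{equation}
Both are equalities if \(A\) has rank one, and both are strict otherwise.
\end{corollary}

\begin{proof}
If \(A\) has rank one, then \(M\) is distributed as a multiple of \(|Z_1|,\) and equality holds. Suppose the rank is larger. The set \(\{z:\max_j|(Az)_j|\leq r\}\) belongs to \(\cK\) and contains no complex hyperplane, so it is not a cylinder. Theorem~\ref{main} gives (\ref{tail}) with strict inequality. Equivalently, \(-r^{-2}\log\PP(M>r)\) is strictly increasing in \(r.\)

The passage to moments is Szarek's argument. All moments of order greater than \(-2\) are finite, because \(M\) dominates the modulus of a nonzero coordinate. Choose \(c>0\) so that \(M'=c|Z_1|\) has \(\|M'\|_q=\|M\|_q,\) and let \(\delta(r)=\PP(M'>r)-\PP(M>r).\) For nonzero \(\beta>-2,\)
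\[\frac{\E[(M')^\beta]-\E[M^\beta]}{\beta}=\int_0^\infty r^{\beta-1}\delta(r)\,dr.\]
This vanishes at \(\beta=q,\) and \(\delta(r)\) has the sign of the increasing function \(-r^{-2}\log\PP(M>r)-c^{-2}.\) Hence \(\delta\) is negative on some interval \((0,r_0)\) and positive on \((r_0,\infty).\) It follows that
\[\frac{\E[(M')^m]-\E[M^m]}{m}=\int_0^\infty r^{q-1}(r^{m-q}-r_0^{m-q})\,\delta(r)\,dr>0.\]
For either sign of \(m,\) this says \(\|M\|_m<\|M'\|_m=(\gamma_m/\gamma_q)\|M\|_q.\)
\end{proof}

\begin{remark}
\((a)\) Inequalities (\ref{tail}) and (\ref{moments}) extend to almost surely finite suprema over countable sets, by monotone convergence (dominated convergence for negative exponents). In particular, they hold for the norm of a nonzero circularly symmetric Gaussian vector in any separable complex Banach space. For instance, \(\E[M^2]\leq\frac4\pi(\E[M])^2,\) where (\ref{sineq}) gives the constant \(\frac\pi2.\)

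\((b)\) Let \(X,Y\in\CC^k\) be nonzero circularly symmetric Gaussian vectors whose Hermitian covariance matrices satisfy (\ref{cond}). The real vectors \((\operatorname{Re}(e^{i\theta}X_j))_{j,\theta}\) and \((\operatorname{Re}(e^{i\theta}Y_j))_{j,\theta},\) with \(\theta\) in any finite set, then satisfy (\ref{cond}) too. Thus (\ref{dia}) holds for \(X,Y,\) and (\ref{moments}) extends it to moments of different orders:
\[\big\|\max_j|X_j|\big\|_m\leq\frac{\gamma_m}{\gamma_q}\cdot\big\|\max_j|Y_j|\big\|_q\hspace{1cm}(m\geq1,\ -2<q\leq m,\ q\neq0).\]
The constant is attained when \(k=1\) and \(X=Y.\)
\end{remark}

\subsection{Proof of Theorems~\ref{main} and~\ref{major}}\label{sectproof}

Theorem~\ref{main} follows from Theorem~\ref{major}. Indeed, for \(\lambda>1\) take \(\Phi(x)=x^{\lambda^2}.\) Rescaling gives
\[\int_{K^c}f^{\lambda^2}dz=\nu((\lambda K)^c)\cdot\int_{\CC^n}f^{\lambda^2}dz,\]
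so (\ref{maj}) becomes (\ref{power}), with strict inequality unless \(K\) is a cylinder. For \(\lambda<1,\) apply this to the set \(\lambda K\) and the factor \(1/\lambda.\)

Turn to Theorem~\ref{major}. If \(K=\{|z_1|\leq r\},\) then \(\nu(K^c)=e^{-r^2},\) and the substitution \(|z_1|^2\to|z_1|^2+r^2\) in polar coordinates shows that (\ref{maj}) is an equality. The same holds for every cylinder by unitary invariance.

Identify \(\CC^n\) with \(\R^{2n}\) through the real inner product \(\langle z,z'\rangle=\operatorname{Re}\sum_j z_j\overline{z'_j}.\) Let \(\Sph\) be the unit sphere and \(N=2n-1\) its dimension. Every \(K\in\cK\) is symmetric and has nonempty interior, so it contains a ball about the origin. Denote its support function by \(h_K(u)=\sup_{z\in K}\langle z,u\rangle\) and its nearest point map by \(p=p_K.\) With \(g=f/\nu(K^c),\) a function on all of \(\CC^n,\) define
\[\cE(K)=\int_{K^c}\Phi(g(z))\,dz,\hspace{1cm}\cD(K)=\int_{K^c}\Big[\frac{\Phi(g(p(z)))}{g(p(z))}-\Phi'(g(z))\Big]g(z)\,dz.\]
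Both integrands are at most \(2Lg\) in absolute value, where
\begin{equation}\label{defL}
L=\max\{|\Phi'(x)|:0\leq x\leq g(0)\}.
\end{equation}

For a smooth function \(h\) on \(\Sph,\) write
\[R[h]=\nabla^2h+hI,\]
where \(\nabla\) is the covariant derivative of the sphere. Call \(K\in\cK\) \emph{smooth} if it is compact, \(h_K\in C^\infty(\Sph),\) and \(R[h_K]\) is positive definite. Any smooth \(h\) with \(R[h]\succ0\) is the support function of a convex body. The boundary point of this body with outer normal \(u\) is \(x=hu+\nabla h,\) and the differential of \(u\mapsto x\) is \(R[h]\) (section \(2.5\) in Schneider~\cite{schneider}).

\medskip
\noindent\textbf{Claim.} \emph{Let \(K_0\in\cK\) be smooth, and \(\Lambda=-\log\nu(K_0^c).\) There is a decreasing family \((K_t)_{0\leq t<\Lambda}\) of smooth sets in \(\cK\) such that}
\begin{equation}\label{claim}
\nu(K_t^c)=e^t\,\nu(K_0^c),\hspace{1cm}\int_{\CC^n}\Phi(f)\,dz-\cE(K_0)=\int_0^\Lambda\cD(K_t)\,dt.
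\end{equation}

The Claim implies the theorem. Given \(K\in\cK,\) Lemma~\ref{lemapprox} provides smooth sets \(K^{(j)}\subset K\) with \(\nu(K\setminus K^{(j)})\to0\) and \(\cE(K^{(j)})\to\cE(K).\) Since \(\cD\geq0\) by Lemma~\ref{lemsign}, applying (\ref{claim}) to \(K_0=K^{(j)}\) and letting \(j\to\infty\) proves (\ref{maj}).

Suppose in addition that \(\Phi\) is strictly convex and \(K\) is not a cylinder. Then \(\cD(K)>0\) by Lemma~\ref{lemsign}. By Lemma~\ref{lemapprox}, there is \(\eta>0\) with \(e^{2\eta}\nu(K^c)<1\) such that \(\cD(Q)\geq\cD(K)/2\) whenever \(Q\in\cK,\) \(Q\subset K\) and \(\nu(Q^c)\leq e^{2\eta}\nu(K^c).\) For large \(j,\) the family started from \(K^{(j)}\) consists of such sets for \(0\leq t\leq\eta.\) Hence
\[\int_{\CC^n}\Phi(f)\,dz-\cE(K)\geq\frac{\eta}{2}\,\cD(K)>0.\]

To prove the Claim, define for \(h\in\R\) and positive definite \(N\times N\) matrices \(R,\)
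\begin{equation}\label{defV}
V(h,R)=\int_0^\infty\det(I+sR^{-1})\,e^{-2hs-s^2}ds,\hspace{0.8cm}a=-\frac{\partial V}{\partial R},\hspace{0.8cm}V_h=\frac{\partial V}{\partial h},
\end{equation}
and consider the equation
\begin{equation}\label{flow}\tag{Flow}
\partial_th=-V(h,R[h])\quad\text{on }\Sph,\hspace{1cm}h(0,\cdot)=h_{K_0}.
\end{equation}
By Lemmas~\ref{lemV} and~\ref{lempde}, it has a unique smooth solution with \(R=R[h]\succ0\) on a maximal interval \([0,T).\) Let \(K_t\) be the convex body with support function \(h(t,\cdot),\) and let \(v=V(h,R)>0\) be the speed. The sets \(K_t\) decrease. The equation is invariant under rotations of \(\Sph,\) so uniqueness shows that each \(K_t\) is circled, and thus a smooth member of \(\cK.\) Part I computes the evolution of \(\nu(K_t^c)\) and \(\cE(K_t),\) and Parts II and III show that \(T=\Lambda.\)

\subsection*{Part I}

Fix \(t<T,\) and let \(x=hu+\nabla h.\) The map \((u,s)\mapsto x+su\) is a diffeomorphism from \(\Sph\times(0,\infty)\) onto \(K_t^c\) with Jacobian \(\det(R+sI).\) Moreover, \(p(x+su)=x,\) and \(\langle x,u\rangle=h\) gives
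\[f(x+su)=f(x)\,e^{-2hs-s^2}.\]
Integrating in \(s\) and using (\ref{defV}) yields, for continuous \(\phi\) on \(\partial K_t,\)
\begin{equation}\label{rays}
\int_{K_t^c}\phi(p(z))f(z)\,dz=\int_{\Sph}\phi(x)f(x)\,v\det R\,du.
\end{equation}
The boundary of \(K_t\) has area element \(\det R\,du\) and moves inward with normal speed \(v.\) Therefore, by (\ref{rays}) with \(\phi=1,\)
\[\frac{d}{dt}\nu(K_t^c)=\int_{\Sph}f(x)\,v\det R\,du=\nu(K_t^c).\]
This gives \(\nu(K_t^c)=e^{t-\Lambda},\) and in particular \(T\leq\Lambda.\) The function \(g=e^{\Lambda-t}f\) associated with \(K_t\) satisfies \(\partial_tg=-g,\) so
\begin{equation}\label{derivE}
\frac{d}{dt}\cE(K_t)=\int_{\Sph}\Phi(g(x))\,v\det R\,du-\int_{K_t^c}\Phi'(g)\,g\,dz=\cD(K_t),
\end{equation}
where the last step is (\ref{rays}) with \(\phi=\Phi(g)/g,\) divided by \(\nu(K_t^c).\)

As \(K_t\) is circled, for every \(u\in\Sph\) it lies in the cylinder \(\{z:|\sum_jz_j\overline{u_j}|\leq h(t,u)\},\) whose complement has measure \(e^{-h(t,u)^2}.\) Hence \(e^{-h^2}\leq e^{t-\Lambda},\) and
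\begin{equation}\label{hbounds}
\sqrt{\Lambda-t}\leq h(t,u)\leq\max_{\Sph}h_{K_0}.
\end{equation}

\subsection*{Part II}

Assume, for a contradiction, that \(T<\Lambda.\) By (\ref{hbounds}), \(h\) stays in a compact interval and \(h\geq2\rho,\) where \(\rho=\frac12\sqrt{\Lambda-T}.\) Below, \(C\) denotes constants that may depend on \(n,K_0,T\) but not on the point of \([0,T)\times\Sph,\) and \(\kappa\) is the largest eigenvalue of \(R^{-1}.\) This part bounds \(v\) and \(\kappa.\)

The linearization of (\ref{flow}) is the elliptic operator
\[\cL\psi=\tr(aR[\psi])-V_h\,\psi,\]
and differentiating (\ref{flow}) in time gives
\begin{equation}\label{vlinear}
\partial_tv=\cL v.
\end{equation}
Fix \(T'<T,\) and let \(W\) be the maximum of \(v/(h-\rho)\) over \([0,T']\times\Sph.\) If it is attained at \(t=0,\) then \(W\leq C.\) Otherwise, the nonpositive function \(v-W(h-\rho)\) vanishes at a point with \(t>0.\) At that point,
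\[\partial_tv+Wv\geq0,\hspace{1cm}R[v]\preceq W\,R[h-\rho]=W(R-\rho I).\]
Since \(a\succ0,\) these relations and (\ref{vlinear}) imply
\[0\leq W\big(\tr(aR)-\rho\tr a\big)-V_hv+Wv.\]
Divide by \(W=v/(h-\rho)\) and use Lemma~\ref{lemV}:
\[\rho\tr a\leq(N+1)v+(h-\rho)|V_h|\leq Cv.\]
The same lemma gives \(\tr a\geq C^{-1}\kappa v\) if \(\kappa\geq1.\) Thus \(\kappa\leq C\) at this point, so \(v\leq C(1+\kappa)^N\) is bounded there, and again \(W\leq C.\) The bound does not depend on \(T'.\) Together with \(\kappa\leq Cv,\) it yields
\begin{equation}\label{lowerR}
v\leq C,\hspace{1cm}R\succeq C^{-1}I\hspace{1cm}\text{on }[0,T)\times\Sph.
\end{equation}

\subsection*{Part III}

An upper bound on \(R\) comes from the convexity of \(V.\) Let \(J\) be a real skew-symmetric \(2n\times2n\) matrix of operator norm at most \(1.\) For each \(\theta\in\R,\) the function \(h^\theta(t,u)=h(t,e^{\theta J}u)\) satisfies \(\partial_th^\theta=-V(h^\theta,R[h^\theta]).\) Differentiate this identity twice at \(\theta=0,\) keeping \((t,u)\) fixed. The map \(h\mapsto(h,R[h])\) is linear and \(V\) is jointly convex, so the term containing the second derivatives of \(V\) is nonpositive. Hence
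\[\partial_t\psi\leq\cL\psi\hspace{1cm}\text{for }\psi=\partial_\theta^2h^\theta\big|_{\theta=0}.\]
Choose \(C_0,\) independent of \(J,\) with \(\psi\leq C_0v\) at \(t=0.\) By (\ref{vlinear}) and the parabolic maximum principle on each \([0,T']\times\Sph,\) the inequality \(\psi\leq C_0v\) holds for all \(t<T.\)

Given \(u\in\Sph\) and a unit tangent vector \(e\) at \(u,\) take \(J=eu^{\top}-ue^{\top}.\) Then \(\theta\mapsto e^{\theta J}u\) is the geodesic with initial velocity \(e,\) and \(\psi(t,u)=\nabla^2h(e,e).\) Consequently,
\begin{equation}\label{upperR}
R\preceq(h+C_0v)I\preceq CI\hspace{1cm}\text{on }[0,T)\times\Sph.
\end{equation}

The bounds (\ref{hbounds}), (\ref{lowerR}) and (\ref{upperR}) contradict Lemma~\ref{lempde}, so \(T=\Lambda.\) As \(t\uparrow\Lambda,\) one has \(\nu(K_t)\to0\) and \(e^{\Lambda-t}f\to f,\) while \(|\Phi(e^{\Lambda-t}f)|\) is bounded by a fixed multiple of \(f.\) Therefore \(\cE(K_t)\to\int_{\CC^n}\Phi(f)\,dz.\) Integrating (\ref{derivE}) proves the Claim, and with it both theorems. \qed

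\subsection{Auxiliary Lemmas}\label{sectaux}

Lemma~\ref{lemsign} turns circular symmetry into the sign of \(\cD.\) It is proved without smoothness, since the equality cases require this. Lemma~\ref{lemapprox} handles approximation, Lemma~\ref{lemV} lists the properties of the speed, and Lemma~\ref{lempde} quotes the parabolic theory. Throughout, \(\Phi\) is as in Theorem~\ref{major}.

\begin{lemma}\label{lemsign}
Every \(K\in\cK\) satisfies \(\cD(K)\geq0.\) If \(\Phi\) is strictly convex and \(\cD(K)=0,\) then \(K\) is a cylinder.
\end{lemma}

\begin{proof}
Let \(K\) contain the ball of radius \(w>0\) about the origin. On \(K^c,\) set
\[d(z)=\dist(z,K),\hspace{0.8cm}u(z)=\frac{z-p(z)}{d(z)},\hspace{0.8cm}\ell(z)=\langle z,u(z)\rangle.\]
The function \(d\) is convex with gradient \(u,\) and \(z\mapsto z-p(z)\) is \(1\)-Lipschitz. Hence \(u\) is locally Lipschitz, and almost everywhere its derivative \(H\) is a symmetric matrix with \(0\preceq H\preceq d^{-1}I.\) Since \(\langle p,u\rangle=h_K(u)\geq w,\)
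\begin{equation}\label{ell}
\ell=h_K(u)+d\geq w+d,\hspace{1cm}0<|z|^2-|p|^2=2d\ell-d^2\leq2d|z|.
\end{equation}
Both \(p\) and \(u\) are constant along normal rays, so the derivative \(\partial_u\) in the direction \(u(z)\) satisfies \(\partial_u\ell=1\) and \(\partial_ug=-2\ell g.\)

Because \(K\) is circled, \(u(e^{i\theta}z)=e^{i\theta}u(z).\) Differentiating at \(\theta=0\) gives \(H(iz)=iu,\) and thus
\[\langle H(iz),iu\rangle=1,\hspace{1cm}\langle H(iz),iz\rangle=\ell.\]
The Cauchy-Schwarz inequality for the form \(H\) now yields the key estimate
\begin{equation}\label{key}
\tr H\geq\langle H(iu),iu\rangle\geq\frac1\ell\hspace{1cm}\text{almost everywhere on }K^c.
\end{equation}

Write \(g_0=g\circ p,\) and define
\[B=\frac{g}{g_0}\,\Phi(g_0)-\Phi(g)=\frac{g}{g_0}\big(\Phi(g_0)-\Phi(g)\big)-\Big(1-\frac{g}{g_0}\Big)\Phi(g).\]
By (\ref{ell}), \(0<g<g_0\) and \(1-g/g_0\leq2d|z|.\) Convexity and \(\Phi(0)=0\) show that \(B\geq0,\) with \(B>0\) everywhere on \(K^c\) if \(\Phi\) is strictly convex. With \(L\) as in (\ref{defL}),
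\begin{equation}\label{Bbound}
B\leq2Lg\,(1-g/g_0)\leq4L\,d\,|z|\,g.
\end{equation}
The vector field \(\xi=Bu/(2\ell)\) is locally Lipschitz on \(K^c,\) and almost everywhere
\[\dv\xi=\frac{\partial_uB}{2\ell}+\frac{B}{2\ell}\Big(\tr H-\frac1\ell\Big)=-\Big[\frac{\Phi(g_0)}{g_0}-\Phi'(g)\Big]g+\frac{B}{2\ell}\Big(\tr H-\frac1\ell\Big).\]
Both terms on the right, and \(\xi\) itself, are integrable over \(K^c\) by (\ref{ell}), (\ref{Bbound}) and \(\tr H\leq2n/d.\)

Let \(\chi_\epsilon=\min(1,(d/\epsilon-1)_+).\) Extended by \(0,\) the field \(\chi_\epsilon\xi\) is locally Lipschitz on \(\CC^n\) and integrable, with integrable divergence. The integral of its divergence therefore vanishes. Also, \(|\nabla\chi_\epsilon|\,|\xi|\) is supported in \(\{0<d\leq2\epsilon\}\) and is at most \(4L|z|g/w,\) so its integral tends to \(0\) with \(\epsilon.\) Hence \(\int_{K^c}\dv\xi\,dz=0,\) that is,
\[\cD(K)=\int_{K^c}\frac{B}{2\ell}\Big(\tr H-\frac1\ell\Big)dz.\]
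By (\ref{key}), this is nonnegative.

Suppose now that \(\Phi\) is strictly convex and \(\cD(K)=0.\) Then (\ref{key}) is an equality almost everywhere. Since \(H\succeq0,\) the identity \(\tr H=\langle H(iu),iu\rangle\) forces the range of \(H\) to lie in \(\R\,iu.\) Every partial derivative of \(u\) is thus a real multiple of \(iu,\) so the Hermitian matrix \((u_j\overline{u_l})_{j,l}\) has zero derivative almost everywhere. Being locally Lipschitz, it is locally constant on \(K^c.\)

The set \(K^c\) is connected. Indeed, it is the union of the sets
\[E_e=\Big\{z:\Big|\sum_jz_j\overline{e_j}\Big|>h_K(e)\Big\}\hspace{1cm}(e\in\Sph,\ h_K(e)<\infty),\]
each of which is connected, and any two of which intersect. Consequently, all values of \(u\) have the form \(e^{i\theta}u_0\) for a single \(u_0.\) Every \(z\in K^c\) satisfies \(\langle z,u(z)\rangle>h_K(u(z))=h_K(u_0),\) so \(K^c=E_{u_0},\) and \(K\) is a cylinder.
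\end{proof}

\begin{lemma}\label{lemapprox}
Let \(K\in\cK.\) If \(K^{(j)}\in\cK\) are subsets of \(K\) with \(\nu(K\setminus K^{(j)})\to0,\) then \(\cE(K^{(j)})\to\cE(K)\) and \(\cD(K^{(j)})\to\cD(K).\) Moreover, there is such a sequence consisting of smooth sets.
\end{lemma}

\begin{proof}
Take a ball contained in \(K.\) If its center is not in the convex set \(K^{(j)},\) then half of the ball lies in \(K\setminus K^{(j)},\) which is impossible for large \(j.\) So each interior point of \(K\) eventually belongs to \(K^{(j)}.\) The indicators of \(K^{(j)}\) therefore converge almost everywhere to that of \(K,\) and \(\dist(z,K^{(j)})\to\dist(z,K)\) for all \(z.\) Since \(p_{K^{(j)}}(z)\in K,\)
\[|p_{K^{(j)}}(z)-p_K(z)|^2\leq\dist(z,K^{(j)})^2-\dist(z,K)^2\to0.\]
As \(\nu((K^{(j)})^c)\geq\nu(K^c),\) all the integrands are dominated by the function \(2Lg\) associated with \(K.\) The first assertion follows by dominated convergence.

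For the second, intersect \(K\) with large balls about the origin to reduce to compact \(K.\) Let \(\varphi_\epsilon\) be smooth probability densities on the unitary group \(U(n)\) whose supports shrink to the identity as \(\epsilon\to0,\) and put
\[h_\epsilon(z)=\int_{U(n)}h_K(Uz)\,\varphi_\epsilon(U)\,dU+\epsilon|z|.\]
This function is convex, positively homogeneous and invariant under \(z\mapsto e^{i\theta}z.\) It is smooth on \(\Sph\) because \(U(n)\) acts transitively there, and \(R[h_\epsilon]\succeq\epsilon I.\) On \(\Sph,\) the ratio \(h_\epsilon/h_K\) tends to \(1\) uniformly. Dividing \(h_\epsilon\) by the maximum of this ratio gives support functions of smooth sets that lie between \((1-o(1))K\) and \(K.\)
\end{proof}

\begin{lemma}\label{lemV}
The function \(V\) in (\ref{defV}) is smooth, positive, jointly convex in \((h,R),\) and invariant under orthogonal conjugation of \(R.\) It satisfies \(a\succ0\) and \(\tr(aR)\leq NV.\) Let \(\kappa\) be the largest eigenvalue of \(R^{-1}.\) If \(h\) ranges over a compact interval, then for a constant \(C\) depending only on this interval and on \(N,\)
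\[|V_h|\leq CV,\hspace{0.8cm}C^{-1}\kappa\leq V\leq C(1+\kappa)^N,\hspace{0.8cm}\tr a\geq C^{-1}\kappa V\ \text{ when }\kappa\geq1.\]
\end{lemma}

\begin{proof}
Let \(\sigma_j\) be the elementary symmetric polynomials in the eigenvalues of \(R^{-1}.\) Expanding the determinant gives
\begin{equation}\label{expand}
V=\sum_{0\leq j\leq N}c_j(h)\,\sigma_j,\hspace{1cm}c_j(h)=\int_0^\infty s^je^{-2hs-s^2}ds.
\end{equation}
The functions \(c_j\) are smooth and positive. This proves smoothness, positivity, invariance, and the stated bounds on \(V_h\) and \(V.\)

Denote the integrand in (\ref{defV}) by \(\omega(s).\) Then
\[\log\omega(s)=\int_0^s\tr\big((R+\tau I)^{-1}\big)\,d\tau-2hs-s^2.\]
The trace of the inverse is convex on positive definite matrices, so \(\log\omega(s)\) is jointly convex in \((h,R).\) The same is then true of \(\omega(s)\) and of \(V.\) Differentiation gives
\[a=\int_0^\infty\big(R^{-1}-(R+sI)^{-1}\big)\,\omega(s)\,ds,\]
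whence \(0\prec a\preceq VR^{-1}\) and \(\tr(aR)\leq NV.\) Finally, for \(\kappa\geq1,\)
\[\tr a\geq\kappa\int_0^\infty\frac{s\kappa}{1+s\kappa}\,\omega(s)\,ds\geq\frac\kappa2\int_1^\infty\omega(s)\,ds\geq C^{-1}\kappa V.\]
The last step is a term by term comparison with (\ref{expand}), since \(c_j(h)^{-1}\int_1^\infty s^je^{-2hs-s^2}ds\) is continuous and positive in \(h.\)
\end{proof}

The last lemma is the standard existence and continuation theorem for concave parabolic equations on a closed manifold, and it is the only result from the theory of nonlinear equations used above.

\begin{lemma}[Gerhardt~\cite{gerhardt}, Krylov~\cite{krylov}]\label{lempde}
Let \(F(h,R)\) be a smooth function of \(h\in\R\) and of a positive definite \(N\times N\) matrix \(R.\) Assume that it is invariant under orthogonal conjugation of \(R,\) concave in \(R,\) and that \(\partial F/\partial R\succ0.\) If \(h_0\in C^\infty(\Sph)\) has \(R[h_0]\succ0,\) then
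\[\partial_th=F(h,R[h]),\hspace{1cm}h(0,\cdot)=h_0\]
has a unique smooth solution with \(R[h]\succ0\) on a maximal interval \([0,T),\) where \(T>0.\) If \(T<\infty,\) there is no constant \(C\) such that \(|h|\leq C\) and \(C^{-1}I\preceq R[h]\preceq CI\) on all of \([0,T)\times\Sph.\)
\end{lemma}

Short-time existence is treated in section \(2.5\) of \cite{gerhardt}, and uniqueness follows from the maximum principle. Under the bounds in the last sentence, \(h\) is bounded in \(C^2(\Sph)\) and the equation is uniformly parabolic. Krylov's \(C^{2,\alpha}\) estimate for concave equations (section \(5.5\) of \cite{krylov}) and the Schauder estimates then bound all derivatives of \(h,\) so the solution extends past \(T.\) See Urbas~\cite{urbas} for this use of the estimates with support functions. In subsection~\ref{sectproof}, the lemma is applied to \(F=-V.\)

\begin{thebibliography}{99}

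\bibitem{diaconu} S. Diaconu, \emph{Moment inequalities for suprema of Gaussian random processes}, arXiv:2504.12478, 2025.

\bibitem{gerhardt} C. Gerhardt, \emph{Curvature Problems}, International Press, 2006.

\bibitem{krylov} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.

\bibitem{lo} R. Lata{\l}a and K. Oleszkiewicz, \emph{Gaussian measures of dilatations of convex symmetric sets}, Ann. Probab. 27 (1999), 1922--1938.

\bibitem{ls} E. H. Lieb and J. P. Solovej, \emph{Proof of an entropy conjecture for Bloch coherent spin states and its generalizations}, Acta Math. 212 (2014), 379--398.

\bibitem{nt} P. Nayar and T. Tkocz, \emph{The unconditional case of the complex S-inequality}, Israel J. Math. 197 (2013), 99--106.

\bibitem{nicola} F. Nicola and P. Tilli, \emph{The Faber-Krahn inequality for the short-time Fourier transform}, Invent. Math. 230 (2022), 1--30.

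\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn-Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{tkocz} T. Tkocz, \emph{Gaussian measures of dilations of convex rotationally symmetric sets in \(\CC^n\)}, Electron. Commun. Probab. 16 (2011), 38--49.

\bibitem{tso} K. Tso, \emph{Deforming a hypersurface by its Gauss-Kronecker curvature}, Comm. Pure Appl. Math. 38 (1985), 867--882.

\bibitem{urbas} J. Urbas, \emph{An expansion of convex hypersurfaces}, J. Differential Geom. 33 (1991), 91--125.

\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{vitale} R. A. Vitale, \emph{Some comparisons for Gaussian processes}, Proc. Amer. Math. Soc. 128 (2000), 3043--3046.

\end{thebibliography}

\end{document}
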